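# A Sturm theorem for the one-dimensional multiphase Stefan problem and recovery of the boundary flux from final temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the one-dimensional multiphase Stefan problem without heat sources. The enthalpy is bi-Lipschitz and $C^2$ within each phase, the boundary fluxes are bounded and measurable, and the initial temperature is Lipschitz with finitely many transition points. We prove that two different solutions agree, at the final moment, at no more interior points than the difference of their data has sign changes. The time interval and the size of the data are arbitrary, and free boundaries may appear, collide and disappear. It follows that the recovery of a flux from $N$ interior readings of the final temperature is globally well posed in the sense of Hadamard among polynomials of degree less than $N$, and among step functions with $N$ prescribed steps. The fluxes that produce given readings with least amplitude, or in least time under an amplitude bound, are unique and bang-bang with at most $N-1$ switches. Under an amplitude bound and with constant flux at the other end, the best uniform approximation of an unattainable final temperature is produced by exactly one control, which is bang-bang with finitely many switches. The proofs rest on unique continuation across the free boundary and a strong comparison principle.

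## 1. Introduction

### 1.1. Inverse Problem and Optimal Control Problem

Fix real numbers $v^1<\dots<v^m$ and positive numbers $\nu_1,\dots,\nu_m$. Let

$$\beta(r)=\alpha(r)+\sum_{j=1}^m\nu_jH(r-v^j),\qquad 0<\bar b\le\alpha'\le\bar B,\tag{1.1}$$

where $\alpha$ is Lipschitz and $H$ is the Heaviside graph, with $H(0)=[0,1]$. In $D=(0,\ell)\times(0,T)$ consider

$$u_t=v_{xx},\qquad u\in\beta(v),\tag{1.2}$$

$$v(x,0)=\Phi(x),\qquad v_x(0,t)=g(t),\qquad v_x(\ell,t)=p(t).\tag{1.3}$$

For fixed $\Phi$ and $p$, write $v(x,t;g)$ for the solution.

**Problem $\mathcal I$.** Given $0<x_1<\dots<x_N<\ell$ and $\omega\in\mathbb R^N$, find $g$ such that

$$F(g):=\big(v(x_1,T;g),\dots,v(x_N,T;g)\big)=\omega .$$

**Problem $\mathcal S$.** Given $R>0$, a nonempty compact set $X\subset[0,\ell]$ and $\omega\in C[0,\ell]$, minimize

$$\mathcal J(g)=\max_{x\in X}|v(x,T;g)-\omega(x)|\quad\text{over}\quad\mathcal G_R=\{g:\|g\|_{L_\infty(0,T)}\le R\}.$$

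Physically, $v$ is the temperature after the Kirchhoff transformation and $u$ is the enthalpy. The $v^j$ are the transition temperatures, the $\nu_j$ are the latent heats, and $g$ is the rate at which heat is removed at $x=0$. For this formulation of the Stefan problem see [18, 21, 23].

The goal of this paper is to decide whether the final temperature determines the flux, and whether the optimal flux is unique.

Abdulla and Poggi [2] treated the inverse multiphase Stefan problem as a control problem for (1.2). Abdulla and Cosgrove [1] did so for final-time data and a general second order operator, minimizing an $L_2$ error over a ball of $W_2^1(0,T)$. Both papers prove that minimizers exist and that finite difference approximations converge along subsequences. They leave uniqueness of the flux open. Other results on inverse Stefan problems are collected in [11], and [9] recovers the flux in the one-phase problem from the motion of the free boundary. The two-phase control results in [5, 16] concern a single interface that persists throughout the process.

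For the linear heat equation, our questions lead to moment problems of Chebyshev–Markov type [17]. Bang-bang controls and their switching points were studied in [6, 10, 13], and alternation conditions are used in engineering models of heating [25]. We follow this classical scheme. Its basic ingredient is a bound for the number of *all* zeros of the difference of two states, and that is the ingredient we have to supply.

For uniformly parabolic equations with regular coefficients, such bounds go back to Sturm; see Matano [20] and Angenent [4]. Lü and Wang [19] recently used them, through a maximum principle for determinants, to prescribe finitely many values of a solution of the cubic heat equation. For degenerate equations, intersection comparison [8] bounds the number of sign changes. This does not give uniqueness, since it allows two solutions to touch or to coincide on an interval. The equation for the difference of two Stefan solutions degenerates where their free boundaries cross, and we know of no earlier bound for all its zeros.

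Our proof has three parts. We first show that at all but countably many times the free boundary consists locally of continuous curves. We then prove unique continuation across these curves, by applying Harnack's inequality to determinants of Karlin–McGregor type [14]. Finally, we exclude touching by sliding one solution against the other. The argument needs no description of colliding interfaces and no differentiability of the map $g\mapsto v$.

### 1.2. Notation

The spaces $L_2$, $L_\infty$ and $W_2^{1,1}$ are as in [18]. The *phases* are the components of $\mathbb R\setminus\{v^1,\dots,v^m\}$.

For a rectangle $Q=[x',x'']\times[t',t'']$, the parabolic boundary $\partial_pQ$ is oriented down the left side, along the bottom, and up the right side. The top is oriented from left to right. A *backward neighbourhood* of $(x_0,t_0)$ is a set $\{|x-x_0|<\delta,\ t_0-\delta<t\le t_0\}\cap\overline D$.

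We use the following consequence of Moser's Harnack inequality [22].

**(H)** Let $\Omega\subset\mathbb R^r$ be open and connected, and let $A(y,t)$ be bounded, measurable and uniformly elliptic. If a continuous weak solution $Y\ge0$ of $Y_t=\operatorname{div}(A\nabla Y)$ in $\Omega\times(t',t'']$ vanishes at $(y_0,t_0)$, then $Y=0$ for $t\le t_0$.

### 1.3. Weak Solution of the Multiphase Stefan Problem

**Definition 1.1.** A *solution* in a rectangle $Q$ is a pair $(u,v)$ with $v\in C(Q)$ and $u,v_x\in L_\infty(Q)$, such that $u\in\beta(v)$ a.e. and $u_t=v_{xx}$ in distributions.

A solution has a Lipschitz potential $\Psi$, with $\Psi_x=u$ and $\Psi_t=v_x$. Differentiating $\Psi$ along horizontal and vertical segments defines $u(\cdot,t)$ for every $t$ and $v_x(x,\cdot)$ for every $x$. These traces are weakly-$*$ continuous, and $u(\cdot,t)\in\beta(v(\cdot,t))$ a.e. for every $t$. A *state* is a solution in $\overline D$ satisfying (1.3).

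For two solutions we always write

$$w=v_1-v_2,\qquad U=u_1-u_2,\qquad W=\Psi_1-\Psi_2 .$$

Put $z=w/U$ where $U\ne0$, and $z=1/\bar b$ elsewhere. Then $0\le z\le1/\bar b$ and

$$w=zU,\qquad U_t=(zU)_{xx},\qquad W_t=(zW_x)_x.\tag{1.4}$$

Moreover, $z\ge1/\bar B$ wherever $v_1$ and $v_2$ lie in the same phase.

For two states with data $(g_i,\Phi_i,p_i)$, let $q$ be the derivative of $W$ along $\partial_pD$:

$$q=\begin{cases}g_2-g_1&\text{on }x=0,\\ \beta(\Phi_1)-\beta(\Phi_2)&\text{on }t=0,\\ p_1-p_2&\text{on }x=\ell.\end{cases}\tag{1.5}$$

Thus $q$ is the excess heat supplied to the first state.

### 1.4. Sign Patterns

A *pattern* is an alternating sequence $s=(s_1,\dots,s_r)$ of signs $\pm1$. A measurable function $Y$ on an oriented interval or arc *shows* $s$ if there are sets $E_1\prec\dots\prec E_r$ of positive measure with $s_iY>0$ on $E_i$. Here $E\prec E'$ means that every point of $E$ precedes every point of $E'$. If $Y$ is continuous, points may be used instead of sets.

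The number of sign changes $S(Y)$ is the supremum of $r-1$ over the patterns shown by $Y$, with $S(0)=0$. In agreement with the orientation of $\partial_pD$, **a flux at $x=0$ is read backward in time**, starting from $T$.

For measurable subsets $A_1,\dots,A_r$ of an oriented interval, exactly one of the following holds.

* **(A)** There are sets $E_1\prec\dots\prec E_r$ of positive measure with $E_i\subset A_i$.
* **(B)** The interval splits into consecutive, possibly degenerate, intervals $I_1,\dots,I_r$ with $|A_i\cap I_i|=0$.

To see this, take $I_1,I_2,\dots$ in turn as long as possible. If they do not exhaust the interval, each $A_i$ has positive measure in every interval starting at the end of $I_i$. We can then choose $E_r,\dots,E_1$ in this order. If (A) and (B) both held, induction would place $E_i$ after $I_i$ up to a null set, which is impossible for $i=r$.

## 2. Main Results

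Unless stated otherwise we assume (1.1) and the following conditions:

* $\alpha$ is of class $C^2$ in each open phase;
* all boundary fluxes belong to $L_\infty(0,T)$;
* all initial temperatures are Lipschitz and take the values $v^j$ at only finitely many points.

**Theorem 2.1.** *Let $v_1,v_2$ be states with $q\ne0$. Let $s$ be a pattern, and suppose that*

$$s_i\,(v_1-v_2)(x_i,T)\ge0\quad(i=1,\dots,r)\qquad\text{for some }0<x_1<\dots<x_r<\ell.$$

*Then $q$ shows $s$. In particular,*

$$\#\{x\in(0,\ell):v_1(x,T)=v_2(x,T)\}\le S(q).\tag{2.1}$$

*One may take $x_1=0$ if one of $g_1,g_2$ is a nonzero constant near $t=T$. One may take $x_r=\ell$ if $p_1=p_2$ is constant.*

In the remaining statements $\Phi$ and $p$ are fixed. By (2.1), the final temperature on any infinite set determines $g$ among the fluxes that are analytic on each of finitely many closed subintervals covering $[0,T]$. Likewise, $2k+1$ interior readings determine $g$ among the step functions with at most $k$ jumps, of unknown sizes and at unknown times.

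**Theorem 2.2.** *Let $\mathcal E\subset L_\infty(0,T)$ be a subspace of dimension $N$ whose elements have at most $N-1$ sign changes, and let $g_0\in L_\infty(0,T)$. For every $T>0$ and all $0<x_1<\dots<x_N<\ell$, the map*

$$F:g_0+\mathcal E\to\mathbb R^N$$

*is a homeomorphism onto $\mathbb R^N$.*

So Problem $\mathcal I$ has exactly one solution in $g_0+\mathcal E$ for arbitrary readings, and this solution depends continuously on them. We do not estimate the modulus of continuity. Examples of $\mathcal E$ are the polynomials of degree less than $N$, the step functions on a partition with $N$ cells, and the continuous piecewise linear controls with $N$ nodes used in [1].

Let $\mathcal K_N$ be the set of fluxes with $|g|$ constant and $S(g)\le N-1$, equipped with the $L_1$ metric. Call $g\in\mathcal G_R$ *extremal* if $g\in\mathcal K_N$ and $|g|\equiv R$.

**Theorem 2.3.** *Let $0<x_1<\dots<x_N<\ell$.*

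*(a) The map $F:\mathcal K_N\to\mathbb R^N$ is a homeomorphism onto $\mathbb R^N$. The preimage of $\omega$ is the unique solution of Problem $\mathcal I$ of least $L_\infty$ norm.*

*(b) A flux $g\in\mathcal G_R$ is determined within $\mathcal G_R$ by $F(g)$ if and only if it is extremal.*

*(c) Suppose that the readings $\omega$ can be produced by a flux with $|g|\le R$ at time $T$, but at no earlier time. Then this flux is unique and extremal.*

**Theorem 2.4.** *Suppose that $\mathcal J_*:=\inf_{\mathcal G_R}\mathcal J>0$. If $\ell\in X$, assume also that $p$ is constant. Then Problem $\mathcal S$ has exactly one solution. It is the only control $g$ for which there is a pattern $s=(s_1,\dots,s_r)$ such that*

$$\begin{aligned}&g=s_iR\ \text{ on }(t_i,t_{i-1})&&\text{for some }T=t_0>t_1>\dots>t_r=0,\\ &v(x_i,T;g)-\omega(x_i)=s_i\mathcal J(g)&&\text{for some }x_1<\dots<x_r\text{ in }X.\end{aligned}\tag{2.2}$$

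*Every minimizing sequence converges to this solution in $L_1(0,T)$. If $X\subset(0,\ell)$, there is no other local minimizer, even in the $L_\infty$ topology.*

For the cost and control set of [1], uniqueness can fail. Pighin [24] found the corresponding phenomenon for semilinear equations.

**Proposition 2.5.** *Suppose that some $g$ with $\|g\|_{W_2^1}\le R$ produces a final temperature that is not differentiable at some point of $(0,\ell)$. Then for some $\omega\in L_2(0,\ell)$ the functional $\|v(\cdot,T;g)-\omega\|_{L_2}^2$ has at least two minimizers in this ball.*

The hypothesis holds, for example, for the travelling waves (4.3) below when their front is inside the rod during $[0,T]$.

**Remark 2.6.** Two restrictions in the identification results cannot simply be removed.

(i) *Oscillation of the flux.* Let $p=0$, and let $\Phi$ be a constant in a phase where $\alpha(r)=r$. By Müntz's theorem, some nonzero $g\in L_\infty(0,T)$ is orthogonal to $e^{-(k\pi/\ell)^2(T-t)}$ for all integers $k\ge0$. All small multiples of $g$ give the same final temperature.

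(ii) *Heat sources.* Consider $u_t=v_{xx}+1$, which is allowed in [1], with $p=0$ and a constant $\Phi<v^1$. For $g=0$ we have $u=\beta(\Phi)+t$. Choose $T$ so that $\beta(\Phi)+T$ is the midpoint of $\beta(v^1)$. A small flux acting on a short initial interval changes $u$ by a uniformly small amount. By comparison with solutions independent of $x$, the change stays small. Hence $v(\cdot,T)\equiv v^1$ for all such fluxes.

Example (ii) also shows that level sets can have positive measure when sources are present. We therefore prove Lemma 4.1(a) directly and do not use [1, Corollary 1].

## 3. Preliminary Results

The arguments of this section are classical; see [18, 20, 23]. Neither they nor Lemma 4.2 use the smoothness of $\alpha$, and all of them allow $m=0$.

Extend $z$ by $1/\bar b$ outside its rectangle. Let $z_\varepsilon$ be a mollification of $z+\varepsilon$, with radius tending to zero so fast that $\|z_\varepsilon-z\|_{L_2}\le C\varepsilon$. Then

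$$\varepsilon\le z_\varepsilon\le\frac1{\bar b}+\varepsilon,\qquad\iint\frac{(z_\varepsilon-z)^2}{z_\varepsilon}\le C\varepsilon.\tag{3.1}$$

**Lemma 3.1.** *Consider two solutions in $Q$ with $U\ge0$ on the bottom. Suppose that on each vertical side either $w\ge0$ or the outward derivative $\partial_nw$ is nonnegative. Then $U\ge0$ and $w\ge0$ in $Q$.*

*Proof.* Fix a time $t_1$ and $0\le\phi\in C_c^\infty(x',x'')$. Solve $\psi_t+z_\varepsilon\psi_{xx}=0$ for $t<t_1$, with $\psi(\cdot,t_1)=\phi$. Impose $\psi=0$ on a side of the first kind and $\psi_x=0$ on a side of the second kind. Then $\psi\ge0$, and multiplication by $\psi_{xx}$ gives $\iint z_\varepsilon\psi_{xx}^2\le\frac12\|\phi'\|_{L_2}^2$. The boundary terms $\psi\,\partial_nw-w\,\partial_n\psi$ in Green's formula are nonnegative. Hence, by (3.1),

$$\int U(x,t_1)\phi\,dx\ge\iint U(z-z_\varepsilon)\psi_{xx}\ge-C\sqrt\varepsilon.$$

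Let $\varepsilon\to0$. $\square$

Comparison with constant solutions shows that $v$ attains its maximum and minimum over any rectangle on the parabolic boundary.

**Lemma 3.2.** *Problem (1.2)–(1.3) has exactly one state. With $\Lambda=\max(\|\Phi'\|_\infty,\|g\|_\infty,\|p\|_\infty)$,*

$$|v_x|\le\Lambda,\qquad|v(x,t)-v(x,t')|\le C(\bar b,\ell,T)\,\Lambda\,|t-t'|^{1/2}.\tag{3.2}$$

*Moreover, $v_t\in L_2((\delta,\ell-\delta)\times(0,T))$ for every $\delta>0$. On compact subintervals of an open time interval where $g$ is constant, $v_t$ is square integrable up to $x=0$. If $g_n\to g$ weakly-$*$ in $L_\infty$, the corresponding temperatures converge uniformly on $\overline D$.*

*Proof.* Uniqueness follows from Lemma 3.1. For existence, mollify $\beta$ and the data, and adjust the fluxes near $t=0$ to make them compatible with the initial temperature. The resulting problems have classical solutions [18, Ch. V, §7], which we estimate.

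The function $y=v_x$ solves $y_t=(y_x/\beta'(v))_x$, so $|v_x|\le\Lambda$. For an interval $I\ni x$ of length $h$, it follows that $|\int_I(u(\cdot,t)-u(\cdot,t'))|\le2\Lambda|t-t'|$. Therefore

$$|v(x,t)-v(x,t')|\le2\Lambda h+\frac{2\Lambda|t-t'|}{\bar bh}.$$

The choice $h=\ell\sqrt{|t-t'|/T}$ gives (3.2).

Next let $\gamma$ be a constant and $\eta(x)$ a cutoff function such that $\eta\,(v_x-\gamma)=0$ at $x=0,\ell$ for $t'<t<t''$. Multiplication of the equation by $\eta^2v_t$ yields

$$\bar b\iint\eta^2v_t^2\le\frac12\int\eta^2(v_x(\cdot,t')-\gamma)^2+2\iint|\eta\eta'(v_x-\gamma)v_t|.$$

This gives both bounds for $v_t$.

Along a subsequence, the temperatures and potentials converge uniformly and the enthalpies converge weakly-$*$. The limit is a state. The same compactness argument, together with uniqueness, proves the last assertion. $\square$

**Lemma 3.3.** *Let $(u,v)$ be a solution in $Q$, with $v\ge v^j$ on $\partial_pQ$ and $v>v^j$ a.e. on the bottom. Then $v>v^j$ in $Q\setminus\partial_pQ$. The same holds with all inequalities reversed.*

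*Proof.* Lemma 3.1 gives $Y:=u-\max\beta(v^j)\ge0$. Near a point where $v=v^j$ we therefore have $Y=\alpha(v)-\alpha(v^j)$. There $Y_t=(AY_x)_x$ with $1/\bar B\le A\le1/\bar b$. By (H), the closed set $\{v=v^j\}$ contains a backward neighbourhood of each of its points outside $\partial_pQ$. If it had such a point, it would contain the horizontal section through that point and everything below it. This contradicts the assumption on the bottom. $\square$

**Lemma 3.4.** *Let a bounded function $U\ge0$ satisfy $U_t=(zU)_{xx}$ in an open rectangle, where $1/\bar B\le z\le1/\bar b$. If $U=0$ near the left side, then $U\equiv0$.*

*Proof.* The primitive $Y(x,t)=\int_{x'}^xU(y,t)\,dy$ is a nonnegative weak solution of $Y_t=(zY_x)_x$ that vanishes near the left side. Apply (H). $\square$

**Lemma 3.5.** *(a) Suppose that $Y\in C(Q)$ attains its maximum and minimum over every subrectangle on the parabolic boundary of that subrectangle. Then every pattern shown by $Y$ on the top of $Q$ is shown by $Y$ on $\partial_pQ$.*

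*(b) For two states, every pattern shown by $w(\cdot,t_0)$ is shown by $q$ on $\partial_pD\cap\{t\le t_0\}$.*

*Proof.* (a) We claim that each component $\Omega$ of $\{Y>0\}$ meets $\partial_pQ$. Suppose not, and take an earliest point at which $Y$ attains its maximum $\mu$ over $\overline\Omega$. The horizontal interval of $\Omega$ through this point ends at zeros of $Y$. Hence the point lies on the top of a thin rectangle in $\Omega$ with $Y<\mu$ on its parabolic boundary, a contradiction. The same holds for $\{Y<0\}$.

Join points of alternating sign on the top to $\partial_pQ$ by arcs within their components. Consecutive arcs are disjoint, so by the Jordan curve theorem their ends on $\partial_pQ$ occur in the same order.

(b) Suppose that $w(\cdot,t_0)$ shows $s$ and $q$ does not. By (B), $s_iq\le0$ on consecutive arcs $I_1,\dots,I_r$. Use smooth approximations as in Lemma 3.2, chosen to preserve these inequalities. For this, approximate the differences of the fluxes by functions compactly supported in their intervals of constant sign. Replace $d=\Phi_1-\Phi_2$ by $\operatorname{sgn}(d)(|d|-\varepsilon)^+$, make it constant very near the ends, and mollify. By uniform convergence it suffices to reach a contradiction for smooth problems.

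For these, $Y=e^{-Kt}w$ satisfies $\beta'(v_1)Y_t-Y_{xx}+cY=0$, with $c>0$ if $K$ is large. By the maximum principle and Hopf's lemma, the maximum of $s_iY$ over a component of $\{s_iY>0\}$ is attained at a point of the parabolic boundary where $s_iq>0$. The arc argument of (a) now shows that $q$ shows $s$. $\square$

## 4. Proof of Main Results

### 4.1. Structure of the free boundary

For a state $v$, let $\Gamma$ be the set where $v\in\{v^1,\dots,v^m\}$. Call $t_0\in(0,T)$ *regular* if every point $(\xi,t_0)\in\Gamma$ with $0<\xi<\ell$ has a neighbourhood in which $\Gamma$ is a continuous graph $x=\sigma(t)$, with different phases on its two sides.

Results close to the next lemma are known [7, 12, 21]. We give a proof that covers arbitrary bounded fluxes.

**Lemma 4.1.** *(a) Every horizontal section of $\Gamma$ has measure zero.*

*(b) All but countably many times are regular.*

*Proof. Step 1.* Call $x$ *good* if each function $v(x,\cdot)-v^j$ has finitely many sign changes on $[0,T]$. We show that almost every $x$ is good.

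By compactness it suffices to work in a rectangle $I\times[t',t'']$, with $I\Subset(0,\ell)$, in which $v$ takes only one transition value. Normalize this value to $v^j=0$. Up to a constant, $u=\alpha(v)+\nu_j\chi$ there, with $\chi\in H(v)$. By Lemma 3.2, $h:=\alpha(v)_t\in L_2$.

In the open set $\{v\ne0\}$ we have $v_{xx}=h$. Test this equation with $\phi\min(1,(\pm v-\varepsilon)^+/\varepsilon)$, where $0\le\phi\in C_c^\infty$, and let $\varepsilon\to0$. For $v_\pm=\max(\pm v,0)$ we obtain

$$(v_\pm)_{xx}+|h|\ge0.$$

These two distributions are therefore measures. Testing with products of cutoff functions shows that they have finite mass on $I'\times(t',t'')$ for $I'\Subset I$, since no time derivative of the test function occurs. Hence $\nu_j\chi_t=v_{xx}-h$ is a finite measure there.

By slicing [3, §3.11], $\chi(x,\cdot)$ has bounded essential variation for almost every $x$. Each sign change of $v(x,\cdot)$ contributes at least $1$ to this variation. This proves the claim.

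*Step 2.* Fix $j$ and $t_0>0$, and let $x$ be good with $\Phi(x)\ne v^j$. There are a sign $\epsilon$ and a rational $t_1\in(0,t_0)$ such that

$$\epsilon(v(x,t_1)-v^j)>0,\qquad\epsilon(v(x,t)-v^j)\ge0\quad\text{for }t_1\le t\le t_0.$$

Classify the points $x$ according to $\epsilon$, $t_1$, and the component of $\{v(\cdot,t_1)\ne v^j\}$ containing $x$. There are countably many classes. If $x$ lies strictly between two members of its class, Lemma 3.3 gives $v(x,t_0)\ne v^j$. Each class has at most two other members. This proves (a).

*Step 3.* By Steps 1 and 2, a point of $D$ where $v=v^j$ lies in the interior of a rectangle $[x',x'']\times[t',t'']$ with the following properties: $x'$ and $x''$ are good, $v\ne v^j$ on the vertical sides, and $v$ takes no other transition value.

Let $n(t)$ be the number of sign changes of $v(\cdot,t)-v^j$ on $[x',x'']$. It is finite, by Lemma 3.5(a) in $[x',x'']\times[0,t]$. By the same lemma it is nonincreasing on $[t',t'']$. So it is locally constant outside a finite set of times.

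Suppose that it equals $n$ near $t_0$. Enclose any finite collection of zeros of $v(\cdot,t_0)-v^j$ in disjoint intervals whose ends are not zeros. By (a) and Lemma 3.3, $v-v^j$ changes sign in each of these intervals at all slightly earlier times. So there are at most $n$ zeros. Consequently there are exactly $n$, and each is a sign change. The same holds at nearby times, and the zeros move continuously because sign changes persist.

Countably many such rectangles cover $\Gamma\cap D$. This proves (b). $\square$

### 4.2. Unique continuation across the free boundary

**Lemma 4.2.** *Consider two states with $S(q)<\infty$. Let $I$ be an open interval, and suppose that $z\ge1/\bar B$ a.e. in $I\times(t',t'']$. If $U(\cdot,t'')=0$ a.e. on a subinterval of $I$, then $U=0$ in $I\times(t',t'']$.*

*Proof. Step 1: decomposition.* On the subinterval, $W(\cdot,t'')$ equals a constant $\kappa$. Since $S(q)<\infty$, the function $W$ is piecewise monotone along $\partial_pD$. Hence

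$$W-\kappa=\sum_{l=1}^kc_l\varphi_l\quad\text{on }\partial_pD,$$

where $c_l=\pm1$ and the $\varphi_l\ge0$ are Lipschitz functions supported in consecutive arcs. Let $Y_l^\varepsilon$ solve $Y_t=(z_\varepsilon Y_x)_x$ in $D$ with $Y=\varphi_l$ on $\partial_pD$.

The function $Z=\sum c_lY_l^\varepsilon-(W-\kappa)$ vanishes on $\partial_pD$. By (1.4),

$$Z_t=(z_\varepsilon Z_x)_x+((z_\varepsilon-z)U)_x.$$

The energy inequality and (3.1) give $\|Z\|_{L_2(D)}^2\le C\varepsilon$.

On compact subsets of $I\times(t',t'']$ these equations are uniformly parabolic, uniformly for small $\varepsilon$, and the $Y_l^\varepsilon$ are uniformly bounded. The interior Hölder and energy estimates [18, Ch. III] give a subsequence converging there locally uniformly to weak solutions $Y_l$ of $Y_t=(zY_x)_x$. In that set, $W-\kappa=\sum c_lY_l$.

*Step 2: the minors are nonnegative.* For $l_1<\dots<l_r$ and $y_1<\dots<y_r$, let $B=[Y^\varepsilon_{l_b}(y_a,t)]_{a,b=1}^r$. We prove $\det B\ge0$ by induction on $r$, the minor of order $0$ being $1$.

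Assume $\det B\ne0$. By Lemma 3.5(a), if the entries of $B\xi$ strictly alternate in sign, then the entries of $\xi$ have the same signs. Letting $B\xi$ tend to signed coordinate vectors gives $(-1)^{a+b}(B^{-1})_{ba}\ge0$. These numbers are minors of order $r-1$ divided by $\det B$, and they are not all zero. Hence $\det B>0$.

In the limit, $\Delta(y,t)=\det[Y_{l_b}(y_a,t)]$ is nonnegative on the connected open set $\Omega=\{y\in I^r:y_1<\dots<y_r\}$. It is a weak solution of

$$\Delta_t=\sum_{a=1}^r\partial_{y_a}\big(z(y_a,t)\,\partial_{y_a}\Delta\big).$$

By (H), a minor that is nonzero at one point $(y,t_0)$ is positive on all of $\Omega\times[t_0,t'']$.

*Step 3: the rank.* The dimension of the span of the functions $Y_l(\cdot,t)$ on $I$ is the largest order of a nonzero minor. By Step 2 it is nondecreasing in $t$. Let $r$ be its value at $t''$. If $r=0$ we are done.

Otherwise choose $l_1<\dots<l_r$ whose minor is nonzero at time $t''$. By continuity these $r$ functions remain independent for $t$ near $t''$. Since the dimension is at most $r$, they remain a basis. Thus

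$$W(x,t)-\kappa=\sum_{b=1}^r\gamma_b(t)Y_{l_b}(x,t),\qquad x\in I,\quad t_1<t\le t''.\tag{4.1}$$

At time $t''$ the left side vanishes on an interval, while the minor is positive throughout $\Omega$. Hence $\gamma(t'')=0$.

Choose $\phi_1,\dots,\phi_r\in C_c^\infty(I)$ so that the matrix $M(t)=[\int Y_{l_b}\phi_a\,dx]$ is invertible at $t''$. After increasing $t_1$, it is invertible on $[t_1,t'']$. Its entries are absolutely continuous, and by (4.1) so is $\gamma$. Since $W-\kappa$ and the $Y_{l_b}$ solve the same linear equation, we get $M\gamma'=0$ a.e. Therefore $\gamma=0$, and $W=\kappa$ on $I\times[t_1,t'']$.

The argument can be repeated from any time greater than $t'$ at which $W=\kappa$ on $I$. So $W=\kappa$ on $I\times(t',t'']$, and $U=W_x=0$ there. $\square$

**Lemma 4.3.** *Consider two states with $S(q)<\infty$. If $w(\cdot,t_1)$ vanishes on an interval for some $t_1>0$, then $q=0$ on $\partial_pD\cap\{t\le t_1\}$.*

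*Proof.* Let $\Gamma_1,\Gamma_2$ be the two free boundaries. Lemma 4.2 has the following consequence.

$(*)$ Suppose that an open horizontal segment at a positive time misses $\Gamma_1\cup\Gamma_2$, and that $w=0$ on a subsegment. Then $w=0$ in a backward neighbourhood of each point of the segment.

Indeed, both temperatures lie in the same phase on the segment, and hence in a thin rectangle under any compact part of it.

By Lemma 4.1(a) and $(*)$, we have $w=0$ on some rectangle $I\times(t_0,t_1]$. Let $\tau\in(t_0,t_1)$ be regular for both states. At this time $\Gamma_1\cup\Gamma_2$ has no accumulation point in $(0,\ell)$, and it cuts the rod into open segments. By $(*)$, $w$ vanishes on one of them. We show that vanishing passes through any interior endpoint $\xi$, say from left to right.

By continuity, $v_1(\xi,\tau)=v_2(\xi,\tau)=v^j$ for some $j$. Near $(\xi,\tau)$, each $\Gamma_i$ is a graph $x=\sigma_i(t)$. Choose $\delta$, and then $\eta$, so small that for $\tau-\eta<t\le\tau$ we have $|\sigma_i(t)-\xi|<\delta/2$ and $w(\cdot,t)=0$ on $(\xi-\delta,\xi-\delta/2)$.

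At each such time, $(*)$ extends the vanishing up to $x=\min(\sigma_1,\sigma_2)$. Both temperatures equal $v^j$ at that point, so $\sigma_1=\sigma_2$. The phases agree to the left of this common curve, and both change across it. Hence they also agree to its right. Thus $z\ge1/\bar B$ a.e. in $(\xi-\delta,\xi+\delta)\times(\tau-\eta,\tau]$, and Lemma 4.2 gives $w=0$ there. By $(*)$, $w$ vanishes on the next segment.

It follows that $w(\cdot,\tau)\equiv0$. Such times $\tau$ are dense, so $w=0$ on $[0,\ell]\times[t_0,t_1]$. The least $t_0$ with this property is $0$, since otherwise we could repeat the argument from $t_0$. By Lemma 4.1(a), $U=0$ for $t\le t_1$. Hence $W$ is constant there, and $q=0$. $\square$

### 4.3. Strong comparison principle

**Lemma 4.4.** *Consider two states and a point $(x_0,t_0)\in(0,\ell)\times(0,T]$. Suppose that, in a backward neighbourhood of this point, $w\ge0$ and $w$ vanishes on no horizontal segment. Then $w(x_0,t_0)>0$.*

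*Proof.* In that neighbourhood choose $Q=[x',x'']\times[t',t_0]$, with $x'<x_0<x''$ and $w>0$ on the vertical sides.

*Step 1: zeros of $w$ in $Q\setminus\partial_pQ$ occur only at transition temperatures.* Inside a phase, $v_{xx}=\alpha'(v)v_t\in L_{2,\mathrm{loc}}$, and the coefficient is Hölder continuous. By Schauder theory, $v$ is a classical solution there. Near a zero of $w$ inside a phase, we therefore have $\alpha'(v_1)w_t-w_{xx}+cw=0$ with $c$ bounded. The classical strong maximum principle would make $w$ vanish on a horizontal segment.

*Step 2: there is $t_*\in(t',t_0)$ with $w(\cdot,t_*)>0$ on $[x',x'']$.* Suppose not. Near a time that is regular for both states, $\Gamma_1\cap Q$ and $\Gamma_2\cap Q$ lie in finitely many continuous graphs. By Step 1, at each nearby time two graphs belonging to the same level $v^j$, one from each state, meet in $Q$. Finitely many closed sets thus cover a time interval, and one of them has an interior point. So the states share an arc $x=\sigma(t)$ of free boundary.

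On the side of this arc where $v_1<v^j$, we also have $v_2<v^j$. Hence the phases agree on both sides. In a small rectangle around a piece of the arc we therefore have $z\ge1/\bar B$ and

$$U=\alpha(v_1)-\alpha(v_2)\in W_2^{1,1}\cap C,\qquad w_{xx}=U_t\in L_2.$$

For almost every $t$, the function $w(\cdot,t)\ge0$ is $C^1$ and vanishes at $\sigma(t)$. Hence $w_x(\sigma(t),t)=0$.

Let $\mathbf 1_+$ be the indicator of $\{x>\sigma(t)\}$. Then $(w\mathbf 1_+)_{xx}=w_{xx}\mathbf 1_+$. Also $(U\mathbf 1_+)_t=U_t\mathbf 1_+$, as one sees by differentiating $(U-\varepsilon)^+\mathbf 1_+$ and letting $\varepsilon\to0$. So Lemma 3.4 applies to $U\mathbf 1_+$. It gives $w=0$ to the right of the arc, contrary to the hypothesis.

*Step 3: sliding.* Now $w>0$ on the parabolic boundary of $Q_*=[x',x'']\times[t_*,t_0]$. For all small $|\xi|$ and $\theta\ge0$, we still have $v_1(x+\xi,t-\theta)>v_2(x,t)$ on $\partial_pQ_*$. Lemma 3.1 gives

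$$v_1(x_0+\xi,t_0-\theta)\ge v_2(x_0,t_0).$$

Suppose that $w(x_0,t_0)=0$. By Step 1, the common temperature is some $v^j$. Then $v_1\ge v^j$ in a backward neighbourhood of $(x_0,t_0)$. Lemmas 4.1(a) and 3.3 give $v_1(x_0,t_0)>v^j$, a contradiction. $\square$

The next lemma is needed only when an end of the rod is observed.

**Lemma 4.5.** *Lemma 4.4 also holds for $x_0=0$, provided that $g_1\le\gamma\le g_2$ on some interval $(t',t_0)$ for a constant $\gamma\ne0$. It holds for $x_0=\ell$ if $p_1=p_2$ is constant.*

*Proof.* If $p_1=p_2=0$, reflect both states evenly in $x=\ell$ and use Lemma 4.4. The case of a nonzero constant is the mirror image of the first assertion. So let $x_0=0$. By Lemma 4.4 we may assume that $w>0$ on $(0,x'']\times(t',t_0]$.

*Step 1: $w(0,t_*)>0$ for some $t_*\in(t',t_0)$.* Suppose not. Then $g_1-g_2$ is the weak-$*$ limit of $w(x,\cdot)/x\ge0$ as $x\to0$, so $g_1=g_2=\gamma$. Extended by zero to $x<0$, the functions $U$ and $w$ still satisfy $U_t=w_{xx}$. Lemma 3.4 gives a contradiction once we find a rectangle $(0,\delta)\times(t_1,t_2)$ in which both temperatures lie in the same phase.

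Such a rectangle exists by continuity, unless $v_1(0,\cdot)=v_2(0,\cdot)\equiv v^j$. In that case let $v$ be either temperature. By Lemma 3.2, for almost every $t$ the function $v_{xx}(\cdot,t)$ is square integrable on $\{v(\cdot,t)\ne v^j\}$ near $x=0$. For such $t$ the limit

$$\lim_{x\downarrow0}\frac{v(x,t)-v^j}{x}$$

exists. This is clear if the zeros of $v(\cdot,t)-v^j$ do not accumulate at $0$. If they do, Rolle's theorem on the intervals between them shows that the limit is $0$. By (3.2) and dominated convergence, the limit equals the flux $\gamma$ for almost every $t$.

So at some time $t_1$, both functions $v_i-v^j$ have the sign of $\gamma$ on an interval $(0,\delta]$. By Lemma 3.3 they keep this sign for a short time. This provides the rectangle.

*Step 2: scaling.* Move the origin of time to $t_0$, and suppose that $v_1(0,0)=v_2(0,0)=\mu$. Choose $\lambda$ close to $1$ with $\lambda\gamma<\gamma$. Then $V(x,t)=v_1(\lambda x,\lambda^2t)$ is the temperature of a solution with $V_x(0,\cdot)\le\lambda\gamma$.

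We have $w>0$ on the bottom and right side of $[0,x'']\times[t_*,0]$. This strict order survives the scaling and small backward time shifts of either solution. By Lemma 3.1, there is $\eta>0$ such that

$$V(x,t)\ge v_2(x,\tilde t)\qquad\text{for }0\le x\le x''\text{ and all }t,\tilde t\in[-\eta,0].\tag{4.2}$$

In particular, $V(0,t)\ge\mu\ge v_2(0,t)$ on $[-\eta,0]$. Fix $\gamma'\in(\lambda\gamma,\gamma)$. By (4.2), at least one of the following holds for arbitrarily small $\xi>0$:

$$\text{(i) }V(\xi,\cdot)\ge\mu+\gamma'\xi\ \text{ on }[-\eta,0],\qquad\text{(ii) }v_2(\xi,\cdot)\le\mu+\gamma'\xi\ \text{ on }[-\eta,0].$$

*Step 3: a travelling wave.* For $K\ne0$ and small $c$, define $P$ near $0$ by

$$\int_\mu^{P(y)}\frac{dr}{K+c\beta(r)}=y.\tag{4.3}$$

Then $P(0)=\mu$ and $P'=K+c\beta(P)$ a.e. Hence $P(x+ct)$ is the temperature of a solution.

In case (i), take $K\in(\lambda\gamma,\gamma')$. Take $c$ with $cK>0$, so small that $P'\in(\lambda\gamma,\gamma')$. The wave then increases in time. Compare it with $V$ in $[0,\xi]\times[-\eta,0]$.

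* On the bottom, $P(x-c\eta)<V(x,-\eta)$ if $\xi$ is small, because $P(-c\eta)<\mu\le V(0,-\eta)$.
* On the right side, $P(\xi+ct)\le P(\xi)<\mu+\gamma'\xi\le V(\xi,t)$.
* On the left side, $P'>\lambda\gamma\ge V_x$.

The same ordering holds for $P(x+c(t+\delta))$ if $\delta>0$ is small. Lemma 3.1 gives $\mu=V(0,0)\ge P(c\delta)>\mu$, a contradiction.

In case (ii), take $K\in(\gamma',\gamma)$ and a small $c$ with $cK<0$. The same argument bounds $v_2$ from above and gives $\mu=v_2(0,0)\le P(c\delta)<\mu$. $\square$

### 4.4. The Sturm theorem

*Proof of Theorem 2.1.* Suppose that $q$ does not show $s$. Then $S(q)<\infty$. Since $q\ne0$, Lemma 4.3 shows that $w(\cdot,t)$ vanishes on no interval when $t\le T$ is close to $T$. If $x_1=0$, assume for the moment that $s_1q\le0$ on the left side near $t=T$.

We claim that for every $i$ and every neighbourhood of $x_i$, the function $s_iw(\cdot,t)$ is positive somewhere in that neighbourhood for all $t<T$ close to $T$.

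In the neighbourhood choose an interval $[x',x'']$ around $x_i$, with $w(\cdot,T)\ne0$ at its ends. If $x_i$ is an end of the rod, take a one-sided interval and impose this condition only at its inner end. If $s_iw(\cdot,T)>0$ at one of these ends, the claim follows by continuity. Otherwise $s_iw<0$ at these ends during some time interval $[t',T]$.

Suppose that $s_iw(\cdot,t)\le0$ on $[x',x'']$ for some $t\in[t',T)$. By Lemma 4.1(a), $s_iU(\cdot,t)\le0$ a.e. there. Lemma 3.1 gives $s_iw\le0$ on $[x',x'']\times[t,T]$. Lemma 4.4 or 4.5 then gives $s_iw(x_i,T)<0$, contrary to the hypothesis. This proves the claim.

Taking disjoint neighbourhoods, we see that $w(\cdot,t)$ shows $s$ for some $t<T$. By Lemma 3.5(b), so does $q$, a contradiction.

It remains to treat the case where $x_1=0$ and $s_1q>0$ on a subset of positive measure of every segment $\{0\}\times(t,T)$. The argument above, applied to $x_2,\dots,x_r$, shows that $q$ shows $(s_2,\dots,s_r)$ below some time $t<T$. Adding a subset of $\{0\}\times(t,T)$ in front, we again find that $q$ shows $s$.

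Finally, if $w(\cdot,T)$ has $r$ interior zeros, then $q$ shows both patterns of length $r$. This forces $S(q)\ge r$, which is (2.1). $\square$

### 4.5. Well-posedness of the inverse problem

**Lemma 4.6.** *Suppose that $\lambda_n=\|g_n\|_\infty\to\infty$ and that $g_n/\lambda_n\to\hat g$ weakly-$*$, where $\hat g\ne0$ and $S(\hat g)\le N-1$. Then the sequence $F(g_n)$ is unbounded.*

*Proof.* By (3.2), a subsequence of $v(\cdot,\cdot\,;g_n)/\lambda_n$ converges uniformly to a function $\hat v$. We may also assume that $\alpha(\lambda_nr)/\lambda_n\to\hat\alpha(r)$ locally uniformly, where $\hat\alpha(0)=0$ and $\bar b\le\hat\alpha'\le\bar B$. The rescaled latent heats tend to zero. Hence $(\hat u,\hat v)$, with $\hat u=\hat\alpha(\hat v)$, is the state for the graph $\hat\alpha$ and the data $(\hat g,0,0)$.

The proof of (2.1) applies to this state and the zero state, although $\hat\alpha$ need not be smooth. Indeed, Lemmas 3.1, 3.5 and 4.2 do not use smoothness, and there are no transition temperatures. Since $z\ge1/\bar B$ throughout $D$, the conclusion of Lemma 4.3 follows directly from Lemma 4.2. The conclusion of Lemma 4.4 follows from (H), because $\hat u_t=(A\hat u_x)_x$ with $1/\bar B\le A\le1/\bar b$.

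So $\hat v(\cdot,T)$ has at most $N-1$ interior zeros. If $F(g_n)$ were bounded, it would vanish at $x_1,\dots,x_N$. $\square$

*Proof of Theorem 2.2.* On $g_0+\mathcal E$, the map $F$ is continuous by Lemma 3.2 and injective by (2.1). By invariance of domain it is open.

If $g_n\in g_0+\mathcal E$ and $\|g_n\|_\infty\to\infty$, a subsequence of $g_n/\|g_n\|_\infty$ converges to a nonzero element of $\mathcal E$. So $F$ is proper by Lemma 4.6, and its range is closed. The range is therefore $\mathbb R^N$. $\square$

*Proof of Theorem 2.3.* If $g$ is extremal and $\tilde g\in\mathcal G_R$, then $S(g-\tilde g)\le N-1$. By (2.1), $F(\tilde g)=F(g)$ implies $\tilde g=g$.

We shall use the following consequence of Brouwer's theorem. Let $G$ be a homeomorphism of $\mathbb R^N$, and fix a closed ball centred at $0$. Then every continuous map $\tilde G$ that is sufficiently close to $G$ on this ball takes the value $G(0)$ there. Indeed, $c\mapsto c-G^{-1}(\tilde G(c))$ maps the ball into itself.

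Now let $g\in\mathcal G_R$ be a flux that is not extremal. For a pattern $s$ of length $N+1$, put $A_i=\{s_ig<R\}$. If (B) held for both such patterns, $g$ would be extremal. So (A) holds for one of them. After shrinking the sets, we obtain $\delta>0$ and $E_1\prec\dots\prec E_{N+1}$ of positive measure, with $s_ig\le R-\delta$ on $E_i$.

The span $\mathcal E$ of $\mathbf 1_{E_1},\dots,\mathbf 1_{E_N}$ satisfies the hypothesis of Theorem 2.2. Hence, for small $c_{N+1}$ of sign $s_{N+1}$, there are small $c_1,\dots,c_N$ such that

$$\tilde g=g+\sum_{i=1}^{N+1}c_i\mathbf 1_{E_i}\qquad\text{satisfies}\qquad F(\tilde g)=F(g).$$

By (2.1), $S(\tilde g-g)\ge N$, so $s_ic_i>0$ for all $i$. Thus $\tilde g\in\mathcal G_R$ and $\tilde g\ne g$. This proves (b).

Moreover, $|\tilde g|\le R-\delta'$ on $\bigcup E_i$ for some $\delta'>0$. Apply the same perturbation argument to $F$ on $\tilde g+\mathcal E$ in two ways.

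* Replace $\tilde g$ by $(1-\theta)\tilde g$, with $\theta>0$ small. A small correction from $\mathcal E$ restores the readings $F(g)$, and the resulting flux has norm less than $R$.
* Replace the observation time $T$ by a slightly earlier one. A small correction from $\mathcal E$ produces the readings $F(g)$ at that time, with a flux in $\mathcal G_R$.

The second statement proves (c).

For (a), Problem $\mathcal I$ is solvable by Theorem 2.2. It has a solution of least norm by weak-$*$ compactness and Lemma 3.2. The first statement shows that this solution belongs to $\mathcal K_N$. By the first paragraph of the proof, any solution in $\mathcal K_N$ is the unique solution of least norm. So $F:\mathcal K_N\to\mathbb R^N$ is a continuous bijection. Closed bounded subsets of $\mathcal K_N$ are compact, and Lemma 4.6 shows that $F$ is proper. Hence its inverse is continuous. $\square$

### 4.6. Uniqueness of the optimal control

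*Proof of Theorem 2.4.* A minimizer exists by weak-$*$ compactness and Lemma 3.2.

*Step 1: a control satisfying (2.2) is the unique minimizer.* Let $g$ satisfy (2.2). Suppose that $\tilde g\in\mathcal G_R$, $\tilde g\ne g$ and $\mathcal J(\tilde g)\le\mathcal J(g)$. Then

$$s_i\big(v(x_i,T;g)-v(x_i,T;\tilde g)\big)\ge0,\qquad i=1,\dots,r.$$

Theorem 2.1 applies even if $x_1=0$, since $g=\pm R$ near $T$. So $\tilde g-g$ shows $s$. But $s_i(\tilde g-g)\le0$ on $(t_i,t_{i-1})$, and (A) and (B) exclude each other.

*Step 2: if $X\subset(0,\ell)$, every $L_\infty$-local minimizer $g$ satisfies (2.2).* Put $e=v(\cdot,T;g)-\omega$ and $M=\{x\in X:|e(x)|=\mathcal J(g)\}$. Since $\mathcal J(g)>0$ and $e$ is continuous, there are a pattern $s$ and points $0=y_0<y_1<\dots<y_r=\ell$ outside $M$ with the following property. Each set $M\cap(y_{i-1},y_i)$ is nonempty, and $e=s_i\mathcal J(g)$ on it. Choose a point $x_i$ in each of these sets.

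Apply the alternative of Section 1.4 to $A_i=\{s_ig<R\}$. If (B) holds, then $g=s_iR$ on $I_i$. Discard the degenerate intervals, merge neighbours of equal sign, and keep one corresponding point $x_i$ for each remaining interval. This gives (2.2).

Suppose instead that (A) holds. We may assume that $s_ig\le R-\delta$ on $E_i$. Apply Theorem 2.2 with the $r$ observation points $x_1,y_1,\dots,y_{r-1}$. For small $\varepsilon>0$ we obtain $\tilde g=g+\sum c_i\mathbf 1_{E_i}$, with $c\to0$ as $\varepsilon\to0$, such that $d=v(\cdot,T;g)-v(\cdot,T;\tilde g)$ satisfies

$$s_1d(x_1)=\varepsilon,\qquad d(y_1)=\dots=d(y_{r-1})=0.$$

By Theorem 2.1, $\tilde g-g$ shows $s$, that is, $s_ic_i>0$ for all $i$. Hence $\tilde g\in\mathcal G_R$ for small $\varepsilon$, and $\tilde g-g$ does not show $-s$.

It follows that $s_id>0$ on $(y_{i-1},y_i)$. Indeed, if $s_id(x)\le0$ at a point $x$ of this interval, we could apply Theorem 2.1 with the pattern $-s$ at the points $y_1,\dots,y_{i-1},x,y_i,\dots,y_{r-1}$.

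On the compact set $X\cap[y_{i-1},y_i]$ we have $s_ie>-\mathcal J(g)$, and $d\to0$ uniformly as $\varepsilon\to0$. Therefore $|e-d|<\mathcal J(g)$ on $X$ for small $\varepsilon$. This means $\mathcal J(\tilde g)<\mathcal J(g)$, contradicting local minimality.

*Step 3: general $X$.* Let $X_k$ be the image of $X$ under the nearest point projection onto $[1/k,\ell-1/k]$. By (3.2), the errors $v(\cdot,T;g)-\omega$, $g\in\mathcal G_R$, are equicontinuous. So the costs $\mathcal J_k$ associated with $X_k$ converge to $\mathcal J$ uniformly on $\mathcal G_R$.

For large $k$ we have $\min\mathcal J_k>\mathcal J_*/2$, and the minimizer of $\mathcal J_k$ satisfies (2.2) for $X_k$. By equicontinuity, its points $x_i$ are separated by a distance independent of $k$. In particular their number is bounded. Along a subsequence the pattern is fixed, and the points $x_i$ and the times $t_i$ converge. After removing degenerate time intervals as in Step 2, the limit control satisfies (2.2) for $X$. By Step 1 it is the unique minimizer $g_*$.

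*Step 4: minimizing sequences.* Every weak-$*$ limit point of a minimizing sequence $g_n$ is optimal, so $g_n\to g_*$ weakly-$*$. Since $|g_*|\equiv R$,

$$\int_0^T|g_n-g_*|\,dt=\frac1R\int_0^T(g_*-g_n)\,g_*\,dt\to0.\qquad\square$$

*Proof of Proposition 2.5.* Let $v(\cdot,T;g)$ fail to be differentiable at $x_0$. States are classical inside the phases, so $v(x_0,T;g)=v^j$ for some $j$.

For small $\theta>0$ and then small $\varepsilon>0$, the controls $(1-\theta)g$ and $(1-\theta)g+\varepsilon$ are admissible. By (2.1) they give different final temperatures at $x_0$. One of them, $\tilde g$, therefore gives a value close to $v^j$ but different from it. The mean of $v(\cdot,T;g)$ and $v(\cdot,T;\tilde g)$ is not differentiable at $x_0$, although its value there lies inside a phase. So this mean is not attainable.

Thus the set of attainable final temperatures is not convex. By Lemma 3.2 it is compact in $L_2(0,\ell)$. A compact subset of a Hilbert space that contains a unique nearest point to every element of the space is convex [15]. Hence some $\omega$ has two nearest attainable temperatures, and therefore two optimal controls. $\square$
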